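# Variable-Rate Common Randomness Generation over MIMO Slow Fading Channels: Interference-Free Rates and a Separation from Message Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study common randomness (CR) generation over MIMO slow fading channels with Gaussian noise, a power constraint $P$, and a state $G$ known only to the receiver. The sender has local randomness, and the shared key and its length may depend on the state. First, we show that for discrete state distributions, interference between the states costs nothing. For every division of the power among the states, one transmitted signal gives each state a key at the capacity that this state would have alone with its share. This is optimal when the states have orthogonal row spaces. It brings the expected CR rate within $\min(N_T,N_R)H(G)$ bits of what a sender who knows the state could achieve. The proof uses a form of dirty paper coding that has no encoding order. Second, for arbitrary state distributions, we bound the pre-log from below in terms of the dimension of the law of the row space. Third, we show that variable-rate CR generation does not reduce to message transmission. On a two-antenna channel with four states, the expected CR capacity has pre-log $3/2$, while the expected transmission capacity has pre-log below $1.41$. Finally, for a two-antenna family with a random direction, we prove that the loss relative to an informed sender is unbounded whenever the law of the direction is not purely atomic. For a direction uniform on an interval, the loss is at least of order $\sqrt{\log P}$; the exact pre-log remains open in that case.

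**Index Terms:** common randomness, MIMO slow fading, expected capacity, dirty paper coding, identification.

## I. Introduction

Two terminals share common randomness (CR) if they hold random variables that agree with high probability. Ahlswede and Csiszár [1] determined how much CR can be obtained from correlated sources with limited communication. Much of the interest comes from identification [2], [3], where the length of the strings that can be tested for equality grows exponentially with the amount of CR. We call the shared variable a key, although no secrecy is required.

Ezzine, Wiese, Deppe and Boche [4] took this problem to multiple-input multiple-output (MIMO) slow fading channels. There the channel matrix is drawn once from an arbitrary distribution and is known only to the receiver. They fix the key rate in advance and allow failure on a set of states of probability $\eta$. Their bounds are the Ahlswede–Csiszár formula evaluated at their bounds on the outage transmission capacity. At a fixed rate, therefore, the channel matters only through its ability to carry messages. The recent survey [5] lists these bounds as the known result for slow fading.

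A fixed rate gets nothing from bad states and underuses good ones. For messages, the remedy is the broadcast approach, in which the number of decoded bits depends on the state [6]–[8]. Its price is that bits meant for one state interfere with bits meant for another.

Keys are less demanding than messages. The sender does not need to choose their values, and the keys of different states may be dependent in any way. Over a noiseless channel, the output itself can serve as the key. Over a noisy channel it cannot, and the input must be shaped so that every possible output has a part that survives the noise. We ask whether this can be done for all states at once, and whether CR generation then still reduces to message transmission.

Our first contribution is that, for discrete state distributions, the shaping costs only power. If the power is divided among the states in any way, every state can obtain its single-user capacity at its share, as though the other states were absent. Nothing more is possible when the row spaces are orthogonal. Orthogonality is thus exactly the least favourable geometry for CR. The main step is the construction of one Gaussian distribution that achieves, over the broadcast channel, the whole polytope of the dual multiple-access channel.

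Our second contribution concerns arbitrary state distributions. A state of rank $r$ can obtain pre-log $r(1-d/2)^+$, where $d$ is the upper local dimension of the law of the row space. Under a logarithmic moment condition, this determines the pre-log when $d=0$ almost surely.

Our third contribution consists of two converses for a family of two-antenna channels. The first shows that message transmission can have a strictly smaller pre-log than CR generation. This holds even if each state may decode an arbitrary subset of the message bits. The second shows that CR generation itself suffers an unbounded loss when the random direction of the channel has a non-atomic component.

The closest earlier work is the following.

- Tang, Liu, Spasojević and Poor [9] generate variable-length secret keys over single-antenna slow fading channels. Their keys are extracted from layered messages.
- Ahlswede [10] studied CR and identification over two-receiver discrete broadcast channels. Bracher and Lapidoth [11] determined the two-receiver identification region when each error probability is averaged over the other receiver's identity.
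- Our codebooks are those of Marton [12], used with a likelihood encoder [13]. In Marton's scheme the spare indices are discarded; here they form part of the keys.
- Uplink–downlink duality [14], [15] reaches each corner of the multiple-access polytope by Costa's coding [16] in a suitable order. We need a single distribution for all corners.
- The auxiliary variables in Section IV are of the type used in distributed decode–forward [17]. The use of coarse quantization to turn a linear penalty into a logarithmic one is from [18]. These two ideas give bounds with additional constant losses, but not the exact rates of Theorems 1 and 2.
- Lemma 2 combines the entropy power inequality with the entropic Balog–Szemerédi–Gowers argument of [19], [20].

*Paper Outline:* Section II gives the model and states the main and auxiliary results. Sections III–VI prove Theorems 1–5, and Section VII proves a consequence for identification. Section VIII proves the two auxiliary theorems. Section IX concludes and lists what remains open.

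*Notation:* Logarithms are to base 2. We write $[m]=\{1,\dots,m\}$ and $x^+=\max(x,0)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\preceq$ is the positive semi-definite order. For a matrix $\Sigma$ with blocks indexed by $[m]$, $\Sigma_S$ is the principal submatrix on $S\subseteq[m]$. Gaussian vectors are centred and circularly symmetric. The orthogonal projection onto the range of $g^H$, which we call the row space of $g$, is $\Pi(g)$. Finally,
$$C(g,P)=\max_{Q\succeq0,\ \operatorname{tr}Q\le P}\log\det(\mathbf I+gQg^H).$$
A pre-log is the limit of a rate divided by $\log P$ as $P\to\infty$.

## II. System Model, Definitions and Results

### A. System Model

Terminal $A$ transmits to Terminal $B$ over the channel
$$z_i=Gt_i+\xi_i,\qquad i=1,\dots,n.\tag{1}$$
The state $G\in\mathbb C^{N_R\times N_T}$ is random and constant over the block. The $\xi_i$ are i.i.d. $\mathcal N_{\mathbb C}(0,\mathbf I)$ and independent of $G$. The law of $G$ is known to both terminals, and its value only to $B$. Terminal $A$ has local randomness $\Omega$, independent of $(G,\xi^n)$.

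**Definition 1.** A variable-rate CR-generation protocol of block-length $n$ consists of measurable maps that define:

1. an input $T^n=\Lambda(\Omega)$ with $\frac1n\sum_i\|T_i\|^2\le P$ almost surely;
2. for every state $g$, a key $K_g=\Phi(\Omega,g)$ in a finite set $\mathcal K$;
3. an estimate $L=\Psi(Z^n,G)$.

We put $K=K_G$ and $e(g)=\mathbb P[K\ne L\mid G=g]$.

The input does not depend on the state. Terminal $A$ computes all the keys, and the state determines which one is shared. In each of our schemes the number of distinct keys is bounded independently of $n$. A bounded number of feedback bits after the block therefore tells $A$ which key to keep. Corollary 1 below needs no feedback at all.

**Definition 2.** A measurable function $R(g)\ge0$ is an *achievable profile* if for every $\eta>0$ there is a constant $c$ with the following property. For all $\alpha,\delta>0$ and all large $n$, there is a protocol with $|\mathcal K|\le2^{cn}$ such that
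$$e(g)\le\alpha,\qquad \tfrac1nH(K_g)\ge R(g)-\delta\tag{2}$$
for all $g$ in a set of probability at least $1-\eta$.

**Definition 3.** A number $R$ is an *achievable expected CR rate* if there is a constant $c$ with the following property. For all $\alpha,\delta>0$ and all large $n$, there is a protocol with $|\mathcal K|\le2^{cn}$, $\mathbb P[K\ne L]\le\alpha$ and $\frac1nH(K|G)\ge R-\delta$. The supremum of these rates is the *expected CR capacity* $C_{CR}(P)$.

Every achievable profile satisfies $\mathbb ER(G)\le C_{CR}(P)$. To see this, make the key constant on the states where (2) fails, and let $\eta\to0$.

**Definition 4.** The *expected transmission capacity* $C_T(P)$ is obtained by restricting Definition 3 to the following protocols. The variable $\Omega$ includes at most $cn$ independent uniform message bits $W_b$, and $K_g=(W_b)_{b\in\mathcal I(g)}$ for some index sets $\mathcal I(g)$.

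This is the expected capacity in the sense of [8]. The sets $\mathcal I(g)$ need not be nested, so it covers both outage codes and the broadcast approach.

**Remark 1.** Suppose that, as in [4], the terminals also observe i.i.d. samples $X^n$ and $Y^n$ of a finite source independent of the channel. This increases $C_{CR}(P)$ by at most $I(X;Y)$. Indeed,
$$H(K|G)\le H(K|G,Y^n)+nI(X;Y),$$
and conditioning on $Y^n=y^n$ gives a protocol without a source. The values $y^n$ with conditional error above $\sqrt\alpha$ contribute at most $cn\sqrt\alpha$ to $H(K|G,Y^n)$. Our statements about the pre-log of $C_{CR}$ therefore hold with such a source as well.

### B. Main Results

**Theorem 1.** Let $G$ have any distribution. Let $a_1,\dots,a_m\in\mathbb C^{1\times N_T}$ be row vectors, and let $p_1,\dots,p_m\ge0$ satisfy $\sum_ip_i\le P$. Then the profile
$$R(g)=\log\det\Big(\mathbf I+\sum_{i:\ a_i^Ha_i\preceq g^Hg}p_i\,a_i^Ha_i\Big)\tag{3}$$
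is achievable.

Each $a_i$ is a virtual single-antenna receiver. A state benefits from all the virtual receivers that it can simulate, and the others cause it no interference.

**Theorem 2.** Let $G$ take finitely or countably many values $g_j$, each with positive probability.

(a) If $P_j\ge0$ and $\sum_jP_j\le P$, then the profile $R(g_j)=C(g_j,P_j)$ is achievable.

(b) If the row spaces of the $g_j$ are mutually orthogonal, then every achievable profile is at most one of the profiles in (a) at every $g_j$.

(c) If $H(G)<\infty$, then for every $P$,
$$\mathbb E\,C(G,P)-\min(N_T,N_R)\,H(G)\ \le\ C_{CR}(P)\ \le\ \mathbb E\,C(G,P).\tag{4}$$

The right side of (4) is the value for a sender who knows the state in advance. Parts (a) and (b) show that, for given singular values, orthogonal row spaces have the smallest set of achievable profiles.

Theorems 1 and 2 are proved in Section III.

For a general state distribution, let $\nu$ be the law of $\Pi(G)$. Let $B(\Pi,\rho)$ be the closed ball of radius $\rho$ in operator norm, and put
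$$d(g)=\limsup_{\rho\to0}\frac{\log\nu(B(\Pi(g),\rho))}{\log\rho}.$$

**Theorem 3.** For every state distribution,
$$\liminf_{P\to\infty}\frac{C_{CR}(P)}{\log P}\ \ge\ \mathbb E\Big[\operatorname{rank}(G)\Big(1-\frac{d(G)}2\Big)^+\Big].\tag{5}$$
If $d(G)=0$ almost surely and $\mathbb E\log(1+\|G\|)<\infty$, then the pre-log of $C_{CR}$ equals $\mathbb E\operatorname{rank}(G)$.

The condition $d(G)=0$ holds whenever the row space is discrete, even if the gains fade continuously. The proof is in Section IV.

The next two theorems concern $N_T=N_R=2$. Let $\Theta$ be a random point of the closed unit disc in $\mathbb C$, and let
$$G_\Theta=\mathbf I_2\ \text{ with probability }\tfrac12,\qquad G_\Theta=\frac12\begin{pmatrix}1&\Theta\\0&0\end{pmatrix}\ \text{ with probability }\tfrac12.\tag{6}$$
This channel either has full rank or has a single path in a random direction. An informed sender has pre-log $3/2$.

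**Theorem 4.** Let $\chi$ be the probability that two independent copies of $\Theta$ coincide. For the channel (6),
$$\limsup_{P\to\infty}\frac{C_T(P)}{\log P}\le\frac{(1+\sqrt2)(2+\chi)}4.\tag{7}$$
In particular:

(a) If $\Theta$ is uniform on three points, then $C_{CR}(P)=\frac32\log P+O(1)$, whereas (7) is below $1.41$.

(b) If $\Theta$ is uniform on $[0,1]$, then $\liminf C_{CR}(P)/\log P\ge1.25$, whereas (7) is below $1.21$.

The proof is in Section V.

By (4), the loss
$$\mathcal L(P)=\mathbb E\,C(G_\Theta,P)-C_{CR}(P)$$
is bounded when $\Theta$ is discrete with finite entropy. The next theorem shows that a restriction of this kind is necessary.

**Theorem 5.** The following hold for the channel (6).

(a) If the law of $\Theta$ is not purely atomic, then $\mathcal L(P)\to\infty$ as $P\to\infty$.

(b) If $\Theta$ is uniform on $[0,1]$, then $\mathcal L(P)\ge c_1\sqrt{\log P}$ for all large $P$, where $c_1>0$ is an absolute constant.

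(c) For every $k\ge1$, there is a $\Theta$ uniform on $2^k$ points such that $\mathcal L(P)\ge k/8-4$ for all large $P$.

In part (c), $H(G_\Theta)=1+k/2$. The linear dependence on the entropy in (4) is therefore necessary, even with two antennas and nonzero singular values between $1/2$ and $1$. The proof is in Section VI.

**Corollary 1.** Let $R$ be a profile from Theorem 1, or from Theorem 2(a) with finitely many states. For all $\alpha,\delta,\eta>0$ and all large $n$, there are a randomized code without feedback and a set of states of probability at least $1-\eta$ with the following property. Terminal $A$ encodes a binary sequence $s$, and Terminal $B$ holds a binary sequence $s'$. If the state $g$ lies in the set and $R(g)>\delta$, then $B$ decides whether $s$ and $s'$ agree in their first $\lfloor2^{n(R(g)-\delta)}\rfloor$ bits. The error probability is at most $\alpha$ for every pair $(s,s')$.

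The proof is in Section VII.

### C. Auxiliary Results

The direct parts rest on two theorems, proved in Section VIII. The first turns a Gaussian distribution into a protocol.

**Theorem 6.** Let $T\in\mathbb C^{N_T}$ and $U_i\in\mathbb C^{r_i}$, $i\in[m]$, be jointly Gaussian. Assume that $\mathbb E\|T\|^2\le P$ and that the covariance matrix $\Sigma$ of $(U_1,\dots,U_m)$ is non-singular. For numbers $\lambda_i>0$, define
$$\varphi(S)=\log\det\Sigma_S-\sum_{i\in S}r_i\log\lambda_i,\qquad\varphi^*(S)=\min_{S'\supseteq S}\varphi(S'),$$
with $\varphi(\varnothing)=0$. With $\xi\sim\mathcal N_{\mathbb C}(0,\mathbf I)$ independent of $(T,U)$, define
$$S(g)=\big\{i:\ \mathbb E\|U_i-D(gT+\xi)\|^2\le r_i\lambda_i\text{ for some matrix }D\big\}.$$
Then the profile $\varphi^*(S(g))^+$ is achievable.

More precisely, for every $\delta>0$ there are protocols in which $A$ generates indices $J_1,\dots,J_m$, the key is $K_g=J_{S(g)}$, and $\mathbb P[K\ne L]\to0$. Moreover, for every $S$, the probability mass function $P_{J_S}$ satisfies
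$$\mathbb P\big[P_{J_S}(J_S)>2^{-n(\varphi^*(S)-\delta)}\big]\to0.\tag{8}$$

The second theorem supplies the distribution. It is dirty paper coding without an encoding order.

**Theorem 7.** Let $a_1,\dots,a_m\in\mathbb C^{1\times N_T}$ be nonzero, and let $p_1,\dots,p_m>0$. There are jointly Gaussian $T\in\mathbb C^{N_T}$ and $U_1,\dots,U_m\in\mathbb C$, and numbers $\lambda_i>0$, such that
$$\mathbb E\|T\|^2=\sum_ip_i,\qquad\mathbb E\big|U_i-\sqrt{p_i}\,a_iT\big|^2=\lambda_i-p_i,\tag{9}$$
and the covariance matrix $\Sigma$ of $U$ satisfies, for every nonempty $S\subseteq[m]$,
$$\det\Sigma_S\ \ge\ \det\Big(\mathbf I+\sum_{i\in S}p_ia_i^Ha_i\Big)\prod_{i\in S}\lambda_i.\tag{10}$$

## III. Proof of Theorems 1 and 2

### A. Proof of Theorem 1

Discard the indices with $a_i=0$ or $p_i=0$. We apply Theorem 6, with all $r_i=1$, to the variables of Theorem 7. By (10), $\Sigma$ is non-singular and
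$$\varphi(S)\ge\log\det\Big(\mathbf I+\sum_{i\in S}p_ia_i^Ha_i\Big).$$
The right side is non-decreasing in $S$, so it is also a lower bound on $\varphi^*(S)$.

Suppose that $a_i^Ha_i\preceq g^Hg$. Then $a_i=vg$ for a row vector $v$ with $\|v\|\le1$. Taking $D=\sqrt{p_i}\,v$ and using (9),
$$\mathbb E|U_i-D(gT+\xi)|^2=\lambda_i-p_i+p_i\|v\|^2\le\lambda_i.$$
Hence $S(g)$ contains every index in the sum (3). This proves Theorem 1. ∎

### B. Direct Proof of Theorem 2

Given $\eta$, keep finitely many states of total probability at least $1-\eta/2$. For each of them, write
$$g_j^Hg_j=\sum_la_{jl}^Ha_{jl}$$
with orthogonal rows $a_{jl}$. Let $p_{jl}$ be the water-filling powers of $g_j$ with total $P_j$. Apply Theorem 1 to all these rows together. Since $a_{jl}^Ha_{jl}\preceq g_j^Hg_j$, the profile (3) is at least $C(g_j,P_j)$ at $g_j$. This proves (a).

For (c), take $P_j=\pi_jP$, where $\pi_j=\mathbb P[G=g_j]$. The inequality $1+\pi x\ge\pi(1+x)$ gives
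$$C(g_j,\pi_jP)\ge C(g_j,P)-\operatorname{rank}(g_j)\log(1/\pi_j).$$
Averaging over $j$ gives the lower bound in (4).

### C. Converse Proof of Theorem 2

Fix a protocol. Let $Z_g^n$ be the output in state $g$, and put
$$\Delta(g)=\frac{1+e(g)\log|\mathcal K|}n,\qquad Q=\frac1n\sum_i\mathbb E[T_iT_i^H].$$
Fano's inequality gives $H(K_g|Z^n_g)\le n\Delta(g)$. By data processing and the standard Gaussian bound,
$$\tfrac1nH(K_g)-\Delta(g)\ \le\ \tfrac1nI(T^n;Z_g^n)\ \le\ \log\det(\mathbf I+gQg^H).\tag{11}$$
In Definition 3, $\mathbb E\Delta(G)\le1/n+c\alpha$. Hence $C_{CR}(P)\le\mathbb E\,C(G,P)$ for every state distribution, which completes (c).

For (b), the right side of (11) at $g_j$ is at most $C(g_j,\operatorname{tr}(\Pi(g_j)Q))$. By orthogonality there are only finitely many states, and the numbers $\operatorname{tr}(\Pi(g_j)Q)$ sum to at most $P$. Choose $\eta<\min_j\pi_j$, so that (2) holds in every state. Let $n\to\infty$ and $\alpha,\delta\to0$ along a sequence on which these numbers converge. Their limits $P_j$ satisfy $\sum_jP_j\le P$ and $R(g_j)\le C(g_j,P_j)$. ∎

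## IV. Proof of Theorem 3

Fix $s>0$ and $P>1$. Put $\rho=P^{-1/2}$ and $\beta=1+s^{-2}$.

Choose a maximal family of nonzero orthogonal projections $\Pi_i$ with pairwise distances greater than $\rho$. It is finite, and every nonzero projection is within $\rho$ of one of its members. Put $w_i=\nu(B(\Pi_i,2\rho))$, and discard the indices with $w_i=0$.

Hermitian matrices form a real space of dimension $N_T^2$. By comparing volumes, at most $\kappa=5^{N_T^2}$ of the $\Pi_i$ lie within $2\rho$ of any point. Therefore
$$\sum_iw_i\le\kappa.$$

Write $\Pi_i=A_i^HA_i$, where $A_i$ has $r_i$ orthonormal rows. Take independent vectors
$$T\sim\mathcal N_{\mathbb C}\Big(0,\frac P{2N_T}\mathbf I\Big),\qquad V_i\sim\mathcal N_{\mathbb C}\Big(0,\frac\beta{w_i}\mathbf I\Big),$$
and put $U_i=A_iT+V_i$ and $\lambda_i=\beta/w_i+\beta$. The $U_i$ are conditionally independent given $T$. For $i\in S$, it follows that
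$$\varphi(S)=I(T;U_S)-\sum_{j\in S}r_j\log(1+w_j)\ \ge\ r_i\log\Big(1+\frac{Pw_i}{2N_T\beta}\Big)-N_T\kappa\log e.\tag{12}$$

Let $g\ne0$ have all its nonzero singular values at least $s$, and let $\Pi(g)$ be in the support of $\nu$. Choose $i$ with $\|\Pi_i-\Pi(g)\|\le\rho$. Then $w_i\ge\nu(B(\Pi(g),\rho))>0$. Also $r_i=\operatorname{rank}(g)$, because $\rho<1$.

Let $g^\dagger$ be the pseudo-inverse of $g$, and take $D=A_ig^\dagger$. Then
$$U_i-D(gT+\xi)=V_i+A_i(\Pi_i-\Pi(g))T-A_ig^\dagger\xi.$$
The three terms are independent. Their total mean square is at most
$$r_i(\beta/w_i+1+s^{-2})=r_i\lambda_i.$$
Thus $i\in S(g)$. By Theorem 6 and (12), there is an achievable profile whose value at every such $g$ is at least
$$\operatorname{rank}(g)\log\Big(1+\frac{P\,\nu(B(\Pi(g),P^{-1/2}))}{2N_T\beta}\Big)-N_T\kappa\log e.$$
After division by $\log P$, the lower limit of this expression is at least $\operatorname{rank}(g)(1-d(g)/2)^+$. Profiles are non-negative, so Fatou's lemma applies. Letting $s\to0$ then gives (5).

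For $P\ge1$ we have
$$C(g,P)\le\operatorname{rank}(g)\log P+N_T\log(1+\|g\|^2).$$
Together with $C_{CR}(P)\le\mathbb E\,C(G,P)$, this gives the last assertion. ∎

## V. Proof of Theorem 4

### A. Gaussian Observations

In this section and the next, $T_1,T_2\in\mathbb C^n$ denote the sequences sent from the two antennas, and $T$ denotes the pair. All noises are Gaussian, i.i.d. over time and independent of $\Omega$.

An observation $DT+\text{noise}$, with noise covariance $N\succ0$, has *precision* $A=D^HN^{-1}D$. It is equivalent to $Z_A=A^{1/2}T+\xi$. Precisions of observations with independent noises add. If $A'\preceq A$, then $Z_{A'}$ can be simulated from $Z_A$.

For a discrete function $K$ of $\Omega$, put
$$F_K(A)=\tfrac1nI(T;Z_A|K),\qquad F(A)=\tfrac1nI(T;Z_A).$$
Both are non-decreasing in $A$.

Define $A(\theta)$ and $E$ by the quadratic forms $|t_1+\theta t_2|^2$ and $|t_2|^2$. The states in (6) have precisions $\mathbf I_2$ and $A(\theta)/4$. For all $s>0$,
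$$A(\theta)\preceq(1+s)A(\theta')+(1+s^{-1})|\theta-\theta'|^2E,\qquad|\theta-\theta'|^2E\preceq2A(\theta)+2A(\theta').\tag{13}$$

**Lemma 1.**

(i) If $A\preceq\kappa A'$ with $\kappa\ge1$, then $F_K(A)\le F_K(A')+2\log\kappa$.

(ii) For each $A$, the function $\beta\mapsto\log\beta-F(A+\beta E)$ is non-decreasing on $(0,\infty)$.

*Proof.* Consider an observation with $q$ complex components per symbol. Increase its noise variance by a factor $\kappa$ by adding independent noise. The conditional entropy of the output does not decrease, and the entropy of the noise grows by $nq\log\kappa$. The mutual information therefore falls by at most $nq\log\kappa$.

For (i), apply this to $Z_{\kappa A'}$, conditionally on $K$. For (ii), apply it to the observation of $T_2$, conditionally on $Z_A$. ∎

### B. Upper Bound on the Expected Transmission Capacity

Consider a code as in Definition 4 with error probability at most $\alpha\le1/4$. In this proof, $o(n)$ denotes terms whose ratio to $n$ vanishes, uniformly in the states, as first $n\to\infty$ and then $\alpha\to0$.

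The full-rank state has error at most $2\alpha\le\sqrt\alpha$. For every direction $\theta$ with error above $\sqrt\alpha$, replace $\mathcal I(\theta)$ by the empty set. This reduces the expected number of decoded bits by $o(n)$.

Let $\mathcal J$ be the union of all the index sets, including that of the full-rank state. The full-rank output $Z_*$ can simulate every other output $Z_\theta$. Each bit in $\mathcal J$ can therefore be decoded from $Z_*$ with error at most $\sqrt\alpha$, and $H(W_{\mathcal J}|Z_*)=o(n)$. With $\gamma=\log(1+P)$, we have
$$|\mathcal J|\le2n\gamma+o(n),\qquad|\mathcal I(\theta)|\le n\gamma+o(n).\tag{14}$$

Fix $\tau\in(0,1)$ and two directions with $|\theta-\theta'|\ge\tau$. Write $\mathcal I=\mathcal I(\theta)$ and $\mathcal I'=\mathcal I(\theta')$. The matrix $A(\theta)+A(\theta')$ has determinant at least $\tau^2$ and trace at most 4. Hence
$$\mathbf I_2\preceq\frac{16}{\tau^2}\cdot\frac{A(\theta)+A(\theta')}4.$$
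Put $c_\tau=2\log(16/\tau^2)$, and give $Z_\theta$ and $Z_{\theta'}$ independent noises. By Lemma 1(i),
$$\begin{aligned}
|\mathcal J|-|\mathcal I\cup\mathcal I'|-o(n)&\le I(T;Z_*|W_{\mathcal I\cup\mathcal I'})\\
&\le I(T;Z_\theta,Z_{\theta'}|W_{\mathcal I\cup\mathcal I'})+nc_\tau\\
&\le I(T;Z_\theta|W_{\mathcal I})+I(T;Z_{\theta'}|W_{\mathcal I'})+nc_\tau\\
&\le2n\gamma-|\mathcal I|-|\mathcal I'|+nc_\tau+o(n).
\end{aligned}$$
The last step uses $I(T;Z_\theta|W_{\mathcal I})=I(T;Z_\theta)-I(W_{\mathcal I};Z_\theta)$ and Fano's inequality. Rearranging,
$$|\mathcal I\cap\mathcal I'|\le2n\gamma-|\mathcal J|+nc_\tau+o(n).\tag{15}$$

Let $\Theta'$ be an independent copy of $\Theta$, and let $\chi_\tau=\mathbb P[|\Theta-\Theta'|<\tau]$. Use (15) when the two directions are far apart and (14) otherwise. This gives
$$\mathbb E|\mathcal I(\Theta)\cap\mathcal I(\Theta')|\le2n\varrho-|\mathcal J|,\qquad 2\varrho=(2+\chi_\tau)\gamma+c_\tau+o(n)/n.$$
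By the Cauchy–Schwarz inequality,
$$\mathbb E|\mathcal I(\Theta)\cap\mathcal I(\Theta')|=\sum_{b\in\mathcal J}\mathbb P[b\in\mathcal I(\Theta)]^2\ge\frac{(\mathbb E|\mathcal I(\Theta)|)^2}{|\mathcal J|}.$$
Put $x=\mathbb E|\mathcal I(\Theta)|/n$ and $y=|\mathcal J|/n$. The last two displays give
$$x^2+(y-\varrho)^2\le\varrho^2,$$
so $x+y\le(1+\sqrt2)\varrho$. The expected rate is at most $(x+y)/2+o(n)/n$. Letting $P\to\infty$ and then $\tau\to0$ proves (7).

### C. The Two Examples

In (a), $\chi=1/3$, and the value of $C_{CR}$ follows from (4).

In (b), $\chi=0$. The full-rank state has $d=0$. The projections belonging to $\theta$ and $\theta'$ are at distance at most $|\theta-\theta'|$, so the rank-one states have $d\le1$. Theorem 3 gives a pre-log of at least $\frac12\cdot2+\frac12\cdot\frac12=\frac54$. ∎

## VI. Proof of Theorem 5

We arrange $2^k$ directions in a binary tree. At each level, merging the keys of two branches reduces the remaining uncertainty about the input by a constant amount. The reduction can fail only if the input lacks entropy at the scale of that level. Such a lack of entropy reduces the rate of the full-rank state.

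### A. An Entropy Power Inequality for Dependent Vectors

We use the entropy power inequality [21] in the following form. If $X,X'\in\mathbb C^n$ are i.i.d. with finite second moment and finite differential entropy, then $h(X+X')\ge h(X)+n$.

**Lemma 2.** Let $X,Y\in\mathbb C^n$ have finite second moments and finite joint differential entropy. Then
$$2h(X\mid Y-X)\le h(X)+h(Y)+I(X;Y)-n.$$

*Proof.* Put $D=Y-X$, and let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $D$. Set
$$S=X+X'+D=X+Y'=X'+Y.$$
The entropy power inequality, applied conditionally on $D$, gives $h(S)\ge h(X|D)+n$. Linear changes of variables of determinant $\pm1$ give
$$h(S,X)=h(X,Y')\le h(X)+h(Y),\qquad h(S,X')=h(X',Y)\le h(X)+h(Y),$$
$$h(S,X,X')=h(D)+2h(X|D)=h(X,Y)+h(X|D).$$
Substituting these into $h(S)+h(S,X,X')\le h(S,X)+h(S,X')$ proves the lemma. ∎

### B. A Bound for Trees of Directions

Put $\varepsilon=1/100$ and $b_j=8^j\varepsilon^{-2}$. A *tree of depth $k$* is a family of points $\theta_v$ in the unit disc, indexed by the binary strings of length at most $k$, such that $\theta_{v0}=\theta_v$. Strings of length $k$ are leaves, and the others are inner nodes. For an inner node $v$, put
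$$\rho_v=|\theta_{v1}-\theta_{v0}|,\qquad\beta_v^-=\rho_v^2/b_{|v|},\qquad\beta_v^+=\rho_v^2/\varepsilon^2.$$
The tree is *$P$-admissible* if:

- $[\beta_v^-,\beta_v^+]\subseteq[1/P,1]$ for every inner node $v$;
- $\beta^+_{vi}\le\beta_v^-/16$ whenever $vi$ is an inner node.

The distances $\rho_v$ then at least halve at each step down the tree. Every leaf $\omega$ below $vi$ therefore satisfies
$$|\theta_\omega-\theta_{vi}|\le\tfrac\varepsilon2\sqrt{\beta_v^-},\qquad|\theta_\omega-\theta_v|\le2\varepsilon\sqrt{\beta_v^+}.\tag{16}$$

Fix a protocol, and mark the full-rank state by $*$. Define
$$\ell(\theta)=\log(1+P)-\tfrac1nH(K_\theta)+\Delta(\theta),\qquad\ell_*=2\log(1+P)-\tfrac1nH(K_*)+\Delta(*).$$
Both are non-negative by (11).

**Lemma 3.** For every $P$-admissible tree of depth $k\ge1$,
$$2^{-k}\sum_\omega\ell(\theta_\omega)+\frac{\ell_*}2\ \ge\ \frac k4-4-k\bar\Delta,\qquad\bar\Delta=\sum_\omega\Delta(\theta_\omega),$$
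where the sums run over the leaves.

*Proof.* Let $K_v$ be the tuple of keys at the leaves below $v$, and put $X_v=T_1+\theta_vT_2$. For an inner node $v$, let $C_v$ consist of $X_{v0}$ and $X_{v1}$, each observed in independent noise of variance $b_{|v|}$. Its precision is
$$\Gamma_v=\big(A(\theta_{v0})+A(\theta_{v1})\big)/b_{|v|}.$$
For a node $v$ with parent $p$, define
$$y(v)=\tfrac1nI(T;Z_{A(\theta_v)}\mid K_v,C_p)\ \ge0.$$

Fix an inner node $v$ with parent $p$, and write $b=b_{|v|}$. With fresh independent unit noises $\xi$ and $\zeta$, put
$$Z_0=X_{v0}+\xi,\qquad Z_1=X_{v1}+\xi+\varepsilon\zeta,\qquad D=Z_1-Z_0.$$
The observation $D$ has precision $\beta_v^+E$, and its noise is independent of $\xi$. For vectors in $\mathbb C^n$, write $\hat h=h/n-\log(\pi e)$.

*Step 1: comparison with the parent.* By (13) and admissibility,
$$\Gamma_p\succeq\frac{A(\theta_v)}{2b_{|p|}}+\frac{\beta_p^-}4E\succeq\frac4bA(\theta_v)+4\beta_v^+E,\qquad\Gamma_v\preceq\frac3bA(\theta_v)+2\beta_v^-E.$$
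Hence $\Gamma_p\succeq\Gamma_v+\beta_v^+E$, so $(D,C_v)$ can be simulated from $C_p$. Consequently,
$$y(v)=\hat h(Z_0|K_v,C_p)\le\hat h(Z_0|D,K_v,C_v).$$

*Step 2: merging the two branches.* We have
$$\hat h(Z_0|K_v,C_v)\le y(v0),\qquad\hat h(Z_1|K_v,C_v)\le y(v1)+\log(1+\varepsilon^2).$$
Apply Lemma 2 conditionally on $(K_v,C_v)$. Its hypotheses hold because $T$ is bounded and $(Z_0,Z_1)$ contains independent non-degenerate Gaussian noise. Together with Step 1, this gives
$$2y(v)\le y(v0)+y(v1)-1+\log(1+\varepsilon^2)+\tfrac1nI(Z_0;Z_1|K_v,C_v).\tag{17}$$

*Step 3: removing the keys.* By (13) and (16), the precision of $(Z_i,C_v)$ is at least
$$\tfrac12A(\theta_{vi})+\tfrac12\beta_v^-E\succeq\tfrac14A(\theta_\omega)$$
for every leaf $\omega$ below $vi$. Each key below $vi$ can thus be decoded from $(Z_i,C_v)$ as well as from its own channel output. By the chain rule and Fano's inequality,
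$$\begin{aligned}
I(Z_0;Z_1|K_v,C_v)&\le I(Z_0,K_{v0};Z_1,K_{v1}|C_v)\\
&\le I(Z_0;Z_1|C_v)+\sum_{i=0}^1H(K_{vi}|Z_i,C_v)\\
&\le I(Z_0;Z_1|C_v)+n\bar\Delta.
\end{aligned}\tag{18}$$

*Step 4: bounding the dependence.* Let $\omega$ be any leaf below $v$, say below $vi$. Subtracting the corresponding component of $C_v$ from $Z_{1-i}$ leaves only noise, so
$$\hat h(Z_{1-i}|C_v)\le\log(b+2).$$
Separating the noise entropy from the mutual information gives
$$\hat h(Z_i|C_v)\le\log(1+\varepsilon^2)+F(A(\theta_{vi})+\Gamma_v)-F(\Gamma_v),$$
$$\hat h(Z_0|C_v)+\hat h(Z_1|Z_0,C_v)\ge\log\varepsilon^2+F(A(\theta_v)+\beta_v^+E)-F(\Gamma_v).$$
It follows that
$$\tfrac1nI(Z_0;Z_1|C_v)\le\log\frac{(b+2)(1+\varepsilon^2)}{\varepsilon^2}+F(A(\theta_{vi})+\Gamma_v)-F(A(\theta_v)+\beta_v^+E).\tag{19}$$

Now use (13) with $s=\varepsilon$ and $s=1/\varepsilon$, together with (16) and $b\ge\varepsilon^{-2}$. We obtain
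$$A(\theta_\omega)+\beta_v^+E\preceq(1+8\varepsilon)\big(A(\theta_v)+\beta_v^+E\big),$$
$$A(\theta_{vi})+\Gamma_v\preceq(1+3\varepsilon)\big(A(\theta_{vi})+\beta_v^-E\big)\preceq(1+3\varepsilon)(1+\varepsilon)\big(A(\theta_\omega)+\beta_v^-E\big).$$
Put
$$\psi_\omega(\beta)=\log\beta-F(A(\theta_\omega)+\beta E).$$
Since $\beta_v^+/\beta_v^-=b/\varepsilon^2$, Lemma 1(i) turns (19) into
$$\tfrac1nI(Z_0;Z_1|C_v)\le\psi_\omega(\beta_v^+)-\psi_\omega(\beta_v^-)+(24\varepsilon+3\varepsilon^2)\log e.\tag{20}$$

*Step 5: summing over the levels.* We have $(24\varepsilon+4\varepsilon^2)\log e<1/2$. Thus (17), (18) and (20) give, for every leaf $\omega$ below $v$,
$$y(v)\le\frac{y(v0)+y(v1)}2-\frac14+\frac{\psi_\omega(\beta_v^+)-\psi_\omega(\beta_v^-)}2+\frac{\bar\Delta}2.\tag{21}$$

Along the path to $\omega$, the intervals $[\beta_v^-,\beta_v^+]$ are disjoint subsets of $[1/P,1]$. By Lemma 1(ii), the increments of $\psi_\omega$ over them sum to at most $\psi_\omega(1)-\psi_\omega(1/P)$.

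The matrix $A(\theta_\omega)+E$ has determinant 1 and trace at most 3, so it is at least $\mathbf I_2/3$. The power constraint gives
$$F(A(\theta_\omega)+E/P)\le\log(1+2P)+1.$$
Using Lemma 1(i) and (11), we get
$$\psi_\omega(1)-\psi_\omega(1/P)\le2\log(1+P)-F(\mathbf I_2)+2+2\log3\le\ell_*+5.2.$$
At a leaf, Fano's inequality gives
$$y(\omega)\le F_{K_\omega}(A(\theta_\omega))\le\log(1+2P)-\tfrac1nH(K_\omega)+\Delta(\theta_\omega)\le\ell(\theta_\omega)+1.$$

Choose $\omega$ uniformly, sum (21) over its ancestors at depths $1,\dots,k-1$, and take expectations. The terms $y$ telescope. Since $y\ge0$ at depth 1,
$$0\le2^{-k}\sum_\omega\ell(\theta_\omega)+1-\frac{k-1}4+\frac{\ell_*+5.2}2+k\bar\Delta.$$
This proves the lemma. ∎

### C. Choice of the Trees

Suppose that there is a random $P$-admissible tree of depth $k$ with the following property. The law of $\theta_\omega$, for a uniformly chosen leaf $\omega$, is at most $\kappa$ times the law of $\Theta$, where $\kappa\ge1$. Averaging Lemma 3 gives
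$$\kappa\,\mathbb E\ell(\Theta)+\frac{\ell_*}2\ge\frac k4-4-k2^k\kappa\,\mathbb E\Delta(\Theta).$$
By the definition of $\ell$,
$$\tfrac1nH(K|G)=\tfrac32\log(1+P)-\tfrac12\big(\mathbb E\ell(\Theta)+\ell_*\big)+\mathbb E\Delta(G).$$
The terms containing $\Delta$ vanish as $n\to\infty$ and $\alpha\to0$. Also $\mathbb E\,C(G_\Theta,P)\ge\frac32\log(1+P)-2$. Hence
$$\mathcal L(P)\ge\frac{k-16}{8\kappa}-2.\tag{22}$$

*Proof of (b) and (c).* Put $\rho_0=\varepsilon$ and $\rho_{j+1}=\varepsilon\rho_j/(4\sqrt{b_j})$, and let
$$\theta_v=\theta_\varnothing+\sum_{j=1}^{|v|}v_j\rho_{j-1}.$$
For $\theta_\varnothing\in[0,1/2]$, the leaves are distinct points of $[0,1]$. Since $\log(b_j/\rho_j^2)=O(1+j^2)$, the tree is $P$-admissible whenever $\log P\ge c_2k^2$, where $c_2$ is an absolute constant.

For (c), take $\Theta$ uniform on the leaves of one such tree. Then (22) holds with $\kappa=1$.

For (b), take $\theta_\varnothing$ uniform on $[0,1/2]$. Then (22) holds with $\kappa=2$ and $k=\lfloor\sqrt{(\log P)/c_2}\rfloor$.

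*Proof of (a).* The law of $\Theta$ is at least $q\mu$ for some $q>0$ and some non-atomic probability measure $\mu$. Fix $k$, draw $\theta_\varnothing$ from $\mu$, and put $r_0=\varepsilon$.

At depth $j$, partition the disc into finitely many Borel cells of diameter at most $r_j$. For each node $v$ of this depth, put $\theta_{v0}=\theta_v$. Draw $\theta_{v1}$ from $\mu$ conditioned on the cell that contains $\theta_v$. Every point of the tree then has law $\mu$, and $0<\rho_v\le r_j$ almost surely.

Choose $s_j>0$ so small that, with probability at least $1-1/(2k)$, all the $\rho_v$ at depth $j$ are at least $s_j$. Continue with $r_{j+1}=\varepsilon s_j/(4\sqrt{b_j})$.

With probability at least $1/2$, the resulting tree is $P$-admissible for all $P\ge\max_{j<k}b_j/s_j^2$. Conditioning on this event gives (22) with $\kappa=2/q$ for all large $P$. Since $k$ is arbitrary, $\mathcal L(P)\to\infty$. ∎

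## VII. Proof of Corollary 1

We use the tag construction of [3]. By Section III, the profile $R$ takes finitely many values and satisfies $R(g)\le\varphi^*(S(g))$. Run the protocol of Theorem 6 with $\delta/2$ in place of $\delta$, independently of $s$. Fix an integer $q\ge4/\alpha$.

Consider a set $S$ and a value $r$ of the profile with $\delta<r\le\varphi^*(S)$. Put $l=\lfloor2^{n(r-\delta)}\rfloor$. For every $x\in\{0,1\}^l$ and every value $j$ of $J_S$, choose an independent uniform tag $t(x,j)\in[q]$.

Let $\mathcal T$ be the set of those $j$ with $P_{J_S}(j)\le2^{-n(r-\delta/2)}$. By (8), $\mathbb P[J_S\in\mathcal T]\to1$. For $x\ne x'$, Hoeffding's inequality gives
$$\mathbb P\Big[\sum_{j\in\mathcal T}P_{J_S}(j)\,\mathbf 1\{t(x,j)=t(x',j)\}>\frac2q\Big]\le\exp\Big(-\frac{2\cdot2^{n(r-\delta/2)}}{q^2}\Big).$$
There are at most $2^{2l}$ pairs $(x,x')$. For large $n$, we can therefore fix the tags so that the sum is at most $2/q$ for all of them.

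For each of the finitely many pairs $(S,r)$, Terminal $A$ computes the tag of the corresponding prefix of $s$ at $J_S$. These tags make up a bounded number of bits. Terminal $A$ sends them in $\lceil\sqrt n\rceil$ further channel uses, by antipodal repetition on each antenna in turn. In every state $g\ne0$, they are decoded with vanishing error. The additional channel uses do not affect the rate.

Terminal $B$ decodes $J_{S(g)}$ and compares the tag for $(S(g),R(g))$ with the tag of $s'$. On a set of states whose probability tends to 1, its error probability is at most $2/q+o(1)$, uniformly in $s$ and $s'$. ∎

## VIII. Proof of the Auxiliary Theorems

### A. Proof of Theorem 6

*Random codebook.* Fix $\varepsilon>0$, and put
$$R_i=\log\det\Sigma_{\{i\}}-r_i\log\lambda_i-3\varepsilon,\qquad n_i=\lceil2^{nR_i}\rceil,\qquad\mathcal J=\prod_i[n_i].$$
Let $J$ be uniform on $\mathcal J$. Independently, let $(T^n,U^n)$ consist of $n$ i.i.d. copies of $(T,U)$. Write $p_S$ for the density of $U_S^n$, and $p_i$ for that of $U_i^n$.

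The codebook $\mathcal C$ contains the words $u_i(j)$, for $i\in[m]$ and $j\in[n_i]$. Put $u_i(J_i)=U_i^n$, and draw all other words independently, with $u_i(j)$ having density $p_i$. We will later fix $\mathcal C$ and let $A$ draw $(J,T^n)$ from its conditional law given $\mathcal C$.

*Entropy of the keys.* Put
$$w_S=\frac{p_S}{\prod_{i\in S}p_i},\qquad w=w_{[m]},\qquad w_\varnothing=1.$$
Let $\mathbb P_0$ be the law of the codebook when all its words are independent. For $j\in\mathcal J$, write $u(j)=(u_i(j_i))_i$. Given $J=j$, the codebook has density $w(u(j))$ with respect to $\mathbb P_0$. Hence the conditional probability of the realized value of $J_S$ is
$$P_{J_S|\mathcal C}(J_S)=\frac{V_S}{V},\qquad V=\sum_{j\in\mathcal J}w(u(j)),\qquad V_S=\sum_{j:\,j_S=J_S}w(u(j)).$$
The unconditional density of $\mathcal C$ with respect to $\mathbb P_0$ is $V/|\mathcal J|$. Therefore
$$\mathbb P\big[V<2^{-n\varepsilon}|\mathcal J|\big]\le2^{-n\varepsilon}.\tag{23}$$

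Group the terms of $V_S$ according to the set $S'=\{i:j_i=J_i\}\supseteq S$. A group has at most $\prod_{i\notin S'}n_i$ terms. Integrating over the independent words shows that each has conditional mean $w_{S'}(U^n_{S'})$ given $(J,U^n)$. Thus
$$\mathbb E[V_S\mid J,U^n]\le|\mathcal J|\sum_{S'\supseteq S}\frac{w_{S'}(U^n_{S'})}{\prod_{i\in S'}n_i}.$$
By the law of large numbers,
$$\tfrac1n\log w_{S'}(U^n_{S'})\to\sum_{i\in S'}\log\det\Sigma_{\{i\}}-\log\det\Sigma_{S'}$$
in probability. With probability tending to 1, the term indexed by $S'$ is therefore at most $2^{-n(\varphi(S')-(3m+1)\varepsilon)}$. Markov's inequality and (23) now show that, with probability tending to 1,
$$P_{J_S|\mathcal C}(J_S)\le2^m\,2^{-n(\varphi^*(S)-(3m+3)\varepsilon)}\quad\text{for all }S.\tag{24}$$

*Transmission and decoding.* Choose $\tau>0$ with $2r_i\log(1+\tau)\le\varepsilon$ for all $i$. Terminal $A$ sends $T^n/\sqrt{1+\tau}$ if this sequence satisfies the power constraint, and sends zero otherwise. The second case has vanishing probability and is counted as an error.

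For $i\in S(g)$, let $D$ be the linear minimum mean-square error estimator of $U_i$ from $gT+\xi$. It is continuous in $g$, so $S(g)$ is measurable. Terminal $B$ forms $\hat U^n=\sqrt{1+\tau}\,DZ^n$. The error $U_i^n-\hat U^n$ is i.i.d. Gaussian, with mean square at most $(1+\tau)r_i\lambda_i$ per symbol.

Terminal $B$ looks for a unique $j$ such that
$$\|u_i(j)-\hat U^n\|^2\le n(1+\tau)^2r_i\lambda_i,\qquad p_i(u_i(j))\le2^{-n(\log\det(\pi e\Sigma_{\{i\}})-\varepsilon)}.$$
By Chebyshev's inequality, the true word passes both tests with probability tending to 1, uniformly in $g$.

Every other word is independent of $\hat U^n$. A ball of squared radius $q\lambda$ in $\mathbb C^q$ has volume $(\pi q\lambda)^q/q!\le(\pi e\lambda)^q$. A wrong word therefore passes both tests with probability at most
$$\big(\pi e(1+\tau)^2\lambda_i\big)^{nr_i}\,2^{-n(\log\det(\pi e\Sigma_{\{i\}})-\varepsilon)}\le2^{-n(R_i+\varepsilon)}.$$
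There are at most $2^{nR_i}$ wrong words. Hence $J_{S(g)}$ is decoded with error tending to 0, uniformly in $g$, on average over $\mathcal C$.

*Fixing the codebook.* Add the decoding error, averaged over $G$, to the probability that (24) fails. The mean of this sum over $\mathcal C$ tends to 0, so the sum tends to 0 for some sequence of codebooks. Taking $(3m+3)\varepsilon<\delta$ gives (8).

In turn, (8) gives $H(J_S)\ge n(\varphi^*(S)-2\delta)$ for large $n$. Markov's inequality gives $\mathbb P[e(G)>\alpha]\to0$. Finally, $\frac1n\log|\mathcal J|$ is bounded independently of $\varepsilon$ and $n$. All requirements of Definition 2 are met. ∎

### B. Proof of Theorem 7

Let $B$ be the matrix with rows $\sqrt{p_i}\,a_i$, and put $M=\mathbf I+BB^H$. By Sylvester's identity,
$$\det M_S=\det\Big(\mathbf I+\sum_{i\in S}p_ia_i^Ha_i\Big).$$
For $i\in S$, define
$$\kappa_i(S)=1-(M_S^{-1})_{ii}.$$
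Since $M_S^{-1}\preceq\mathbf I$, this number is non-negative. If it were zero, the $i$th coordinate vector would be fixed by $M_S$, which would force $a_i=0$. Thus $\kappa_i(S)>0$.

*Choice of the $\lambda_i$.* Run the following process. At time $t=0$ all indices are active. While the active set is $S$, each $i\in S$ accumulates credit at rate $\kappa_i(S)$. Index $i$ becomes inactive when its credit reaches $p_i$, and we call that time $\lambda_i$. The process ends after at most $m$ phases. With $S_t=\{i:\lambda_i>t\}$,
$$\int_0^{\lambda_i}\kappa_i(S_t)\,dt=p_i.\tag{25}$$

*Choice of the distribution.* Let $N_S$ be the $m\times m$ matrix that equals $M_S^{-1}$ on $S\times S$ and is zero elsewhere. Put
$$\Gamma=\int_0^\infty N_{S_t}\,dt,\qquad V\sim\mathcal N_{\mathbb C}(0,\Gamma),\qquad T=B^HV,\qquad U=MV=V+BT.$$

*Proof of (9).* We have $U_i-\sqrt{p_i}\,a_iT=V_i$. By (25),
$$\Gamma_{ii}=\int_0^{\lambda_i}\big(1-\kappa_i(S_t)\big)\,dt=\lambda_i-p_i.$$
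Since $\operatorname{tr}(MN_S)=|S|$,
$$\mathbb E\|T\|^2=\operatorname{tr}\big((M-\mathbf I)\Gamma\big)=\int_0^\infty|S_t|\,dt-\sum_i(\lambda_i-p_i)=\sum_ip_i.$$

*Proof of (10).* The covariance matrix of $U$ is
$$\Sigma=\int_0^\infty MN_{S_t}M\,dt.$$
The integrand is positive semi-definite, and its principal submatrix on $S_t$ is $M_{S_t}$. Number the indices so that $\lambda_1\ge\dots\ge\lambda_m$. For $t<\lambda_i$ we have $[i]\subseteq S_t$, and therefore
$$\Sigma_{[i]}\succeq\lambda_iM_{[i]}\qquad\text{for every }i.$$
In particular, $\Sigma\succ0$.

Now fix $S$ and $i\in S$. The ratio $\det\Sigma_{S\cap[i]}/\det\Sigma_{S\cap[i-1]}$ is the minimum of $x^H\Sigma x$ over vectors $x$ supported on $S\cap[i]$ with $x_i=1$. The same description holds for $M$. Hence
$$\frac{\det\Sigma_{S\cap[i]}}{\det\Sigma_{S\cap[i-1]}}\ge\lambda_i\,\frac{\det M_{S\cap[i]}}{\det M_{S\cap[i-1]}}.$$
Multiplying over $i\in S$ gives (10). ∎

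## IX. Conclusion and Discussion

At a fixed rate, CR generation over a MIMO slow fading channel is governed by the outage transmission capacity [4]. When the key may depend on the state, the reduction to message transmission fails, already in the pre-log. For discrete state distributions, every state can obtain its interference-free rate. The resulting loss relative to an informed sender is bounded by a multiple of the entropy of the state. For finitely many states, the same profiles are available for identification without feedback. On the family (6), a non-atomic component in the direction forces an unbounded loss.

We have not determined $C_{CR}(P)$ for general distributions. For the channel (6) with $\Theta$ uniform on $[0,1]$, our bounds are
$$\big(\tfrac54-o(1)\big)\log P\ \le\ C_{CR}(P)\ \le\ \tfrac32\log P-c_1\sqrt{\log P}$$
for large $P$, and they leave the pre-log open. The bound (5) assigns no rate to states with $d\ge2$, such as isotropically distributed complex rank-one states. We do not know whether CR generation has a larger pre-log than message transmission when the rank-deficient states are of this kind. It would also be of interest to determine the exact effect of a correlated source, which Remark 1 only bounds.

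## References

[1] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. II. CR capacity," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[2] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[3] R. Ahlswede and G. Dueck, "Identification in the presence of feedback—a discovery of new capacity formulas," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[4] R. Ezzine, M. Wiese, C. Deppe and H. Boche, "Message transmission and common randomness generation over MIMO slow fading channels with arbitrary channel state distribution," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[5] R. Ezzine, M. Wiese, W. Labidi, C. Deppe and H. Boche, "Common randomness: A key enabler of trustworthy 6G communication systems," arXiv:2609.18574, 2026.

[6] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[7] S. Shamai and A. Steiner, "A broadcast approach for a single-user slowly fading MIMO channel," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

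[8] M. Effros, A. Goldsmith and Y. Liang, "Generalizing capacity: New definitions and capacity theorems for composite channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[9] X. Tang, R. Liu, P. Spasojević and H. V. Poor, "A broadcast approach to secret key generation over slow fading channels," arXiv:1103.3113, 2011.

[10] R. Ahlswede, "General theory of information transfer: Updated," *Discrete Appl. Math.*, vol. 156, 2008.

[11] A. Bracher and A. Lapidoth, "Identification via the broadcast channel," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[12] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[13] E. C. Song, P. Cuff and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[14] S. Vishwanath, N. Jindal and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

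[15] P. Viswanath and D. N. C. Tse, "Sum capacity of the vector Gaussian broadcast channel and uplink–downlink duality," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[16] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[17] S. H. Lim, K. T. Kim and Y.-H. Kim, "Distributed decode–forward for relay networks," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[18] R. Kolte, A. Özgür and A. El Gamal, "Capacity approximations for Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[19] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, vol. 19, 2010.

[20] W. T. Gowers, B. Green, F. Manners and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025.

[21] A. Dembo, T. M. Cover and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, 1991.
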